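# The Exact Price of Stability of Selfish Routing in Capacitated Networks with Nonmonotone Latencies

Claude

*Autonomous unpublished manuscript*

Correa, Schulz, and Stier-Moses showed that a capacitated network with nondecreasing latency functions has a user equilibrium whose total travel time is within a factor $(1-\beta)^{-1}$ of the minimum, where $\beta$ depends only on the family of allowable functions. We remove the monotonicity assumption and replace the bound by the exact worst-case value. Traffic is nonatomic. Each latency is finite and nonnegative, depends only on the flow on its own arc, and is continuous except for jumps, at which it takes the lower value.

For every family $\mathcal L$ of such functions, not all zero, we define a number $\rho(\mathcal L)$ through an inequality on a single arc. Every global minimizer of the Beckmann potential is an equilibrium and costs at most $\rho(\mathcal L)$ times the optimum, whatever the capacities. Conversely, for each $r<\rho(\mathcal L)$ there is an uncapacitated multicommodity network in which all equilibria cost more than $r$ times the optimum. We evaluate $\rho$ for latencies with elasticity between $-\alpha$ and $n$. For fixed $\alpha\in(0,1)$ it has order $n/(\ln n)^{1-\alpha}$, whereas the classical potential argument gives $(n+1)/(1-\alpha)$ and the bound in terms of $\beta$ is void.

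*Key words:* selfish routing; price of stability; capacities; economies of scale; Beckmann potential

*MSC subject classification:* Primary 90B20, 91A43; secondary 90C26, 90C35

## 1. Introduction.

Travelers who pick their own routes settle into the equilibrium described by Wardrop (1952), and this equilibrium usually fails to minimize total travel time. Roughgarden and Tardos (2002) proved that the loss is at most a factor $4/3$ when latencies are affine. Roughgarden (2003) computed the worst loss for broad families of nondecreasing, differentiable latencies with convex total cost. Correa, Schulz, and Stier-Moses (2004), henceforth CSS, dispensed with convexity and differentiability and admitted arc capacities. Since equilibria are then no longer unique, they singled out the minimizers of the potential of Beckmann, McGuire, and Winsten (1956), called BMW equilibria. Their main result, Theorem 3.6, says that for a family $\mathcal L$ of continuous, nondecreasing functions, a BMW equilibrium costs at most $(1-\beta(\mathcal L))^{-1}$ times the optimum. This is tight if $\mathcal L$ contains the constants. Benita et al. (2020) later obtained tight uncapacitated bounds for nondecreasing families that vanish at zero.

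All these results assume that additional traffic never helps. Yet waiting times on a bus line fall as ridership grows (Mohring 1972), and the fixed cost of a facility weighs less when more users share it. Combined with congestion, such effects produce latencies that first fall and then rise. To our knowledge, the general tool for bounding the best equilibrium in this situation has been the potential argument (Roughgarden and Tardos 2002, Anshelevich et al. 2008), which is not tight even for affine latencies.

We determine the *price of stability*, the worst-case ratio between the best equilibrium and the optimum, without monotonicity. Theorem 3.3 covers every nonzero family of finite latencies that are continuous or take the lower value at their jumps. It shows that the price of stability equals a parameter $\rho(\mathcal L)$, with or without capacities, and that BMW equilibria achieve it. The proof in CSS uses the slope of the potential at the equilibrium, and the potential argument uses its value at the optimum. Our parameter weighs the whole segment between the two flows. For nondecreasing families the first endpoint suffices, and we recover the known bounds. For nonincreasing families the second suffices. For the mixed families of §5, an interior point gives the exact answer.

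Most of the work lies in the lower bound, because a nonconvex potential can have many stationary points and all of them must be made expensive. We borrow several ideas. Local and global optimality of potential minimizers were combined for atomic games by Christodoulou and Koutsoupias (2005), and by Christodoulou and Gairing (2016), who found the exact atomic price of stability for polynomial latencies. Bilò (2018) and Benita et al. (2020) use duality to extract bad instances. We remove unwanted stationary points by chaining copies of a system and shifting along the chain. This adapts spatial coupling from coding theory (Kudekar et al. 2011, Yedla et al. 2014), where the analysis of Yedla et al. relies on a monotone recursion that is unavailable here. Finally, we turn the chain into a network with the deletion method of Erdős (1959).

Section 2 fixes the model. Section 3 states the main theorem, proves the upper bound, and compares it with earlier bounds. Section 4 proves tightness, §5 evaluates $\rho(\mathcal L)$ for specific families, and §6 concludes.

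## 2. The basic model.

An instance consists of a finite directed network with arc set $A$, in which parallel arcs are allowed, and finitely many origin-destination (OD) pairs with positive demands. Arc $a$ has a capacity $c_a\in[0,\infty]$ and a latency function $\ell_a$. A flow $f$ splits each demand among the simple paths of its pair. It is *feasible* if its arc loads satisfy $f_a\le c_a$, and we assume that a feasible flow exists.

A function $\ell:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ is *admissible* if it has finite one-sided limits everywhere and
$$\ell(0)\le\ell(0^+),\qquad \ell(y)=\min\{\ell(y^-),\ell(y^+)\}\quad\text{for }y>0.$$
Continuous functions are admissible, and so are nondecreasing lower semicontinuous functions. Admissible functions are lower semicontinuous and locally bounded, and on compact intervals they are uniform limits of step functions. CSS also permit the value $+\infty$. However, a continuous nondecreasing function that rises from a finite value to $+\infty$ at a finite load has $\beta=1$, so their bound says nothing about it.

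Throughout, $\mathcal L$ is a family of admissible functions, not all identically zero. We write
$$T_\ell(y):=y\,\ell(y),\qquad \Lambda_\ell(y):=\int_0^y\ell(w)\,dw.$$
The total travel time of $f$ is $C(f):=\sum_aT_{\ell_a}(f_a)$. By lower semicontinuity, some feasible flow $f^*$ minimizes $C$. It is called a *system optimum*.

**Definition 2.1.** A feasible flow $f$ is a *user equilibrium* if
$$\sum_{a\in P\setminus Q}\ell_a(f_a)\le\sum_{a\in Q\setminus P}\ell_a(f_a^+)\tag{2.1}$$
whenever $P$ and $Q$ are paths of the same OD pair, $P$ carries flow, and $f_a<c_a$ for all $a\in Q\setminus P$.

This is the notion of Bernstein and Smith (1994), restricted to deviations that respect the capacities. For continuous latencies it implies Definition 3.1 of CSS, and without capacities both reduce to Wardrop's condition. For continuous families, our main theorem therefore holds under either definition.

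A small example shows why a new argument is needed. Route a demand $d$ over two parallel arcs with latencies $1$ and $2(1+y)^{-1/2}$. Sending everything over the first arc satisfies the variational inequality on which the proof in CSS rests. Yet this flow costs at least $\sqrt{1+d}/2$ times the optimum.

## 3. Networks with capacities and nonmonotone latencies.

### 3.1. The BMW equilibrium.

A *BMW equilibrium* is a global minimizer of $\Phi(f):=\sum_a\Lambda_{\ell_a}(f_a)$ over the feasible flows. One exists because $\Phi$ is continuous. For $v,x\ge0$ and $0<s\le1$, let
$$D_\ell(v,x;s):=\frac{\Lambda_\ell(v+s(x-v))-\Lambda_\ell(v)}{s}.$$
We extend this function continuously to $s=0$. There it equals $(x-v)\ell(v^+)$ if $x\ge v$, and $(x-v)\ell(v^-)$ if $x<v$.

**Lemma 3.1.** *A BMW equilibrium $f$ is a user equilibrium. Moreover, for every feasible flow $x$,*
$$\sum_{a\in A}D_{\ell_a}(f_a,x_a;s)\ge0\qquad\text{for all }s\in[0,1].\tag{3.1}$$

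**Proof.** The flow $f+s(x-f)$ is feasible, so its potential is at least $\Phi(f)$. This gives (3.1) for $s>0$, and continuity gives it for $s=0$. Now take $P$ and $Q$ as in Definition 2.1, and obtain $x$ from $f$ by moving a small amount from $P$ to $Q$. At $s=0$, (3.1) reads
$$\sum_{a\in P\setminus Q}\ell_a(f_a^-)\le\sum_{a\in Q\setminus P}\ell_a(f_a^+).$$
Since $\ell_a(f_a)\le\ell_a(f_a^-)$, condition (2.1) follows. □

### 3.2. The efficiency of BMW equilibria.

**Definition 3.2.** A *certificate* for $\mathcal L$ is a number $r\ge0$ together with a finite nonnegative Borel measure $\mu$ on $[0,1]$ such that
$$T_\ell(v)+\int_{[0,1]}D_\ell(v,x;s)\,d\mu(s)\le r\,T_\ell(x)\qquad\text{for all }\ell\in\mathcal L\text{ and }v,x\ge0.\tag{3.2}$$
Let $\rho(\mathcal L)$ be the infimum of $r$ over all certificates, or $\infty$ if there are none.

Taking $v=x$ shows that $\rho(\mathcal L)\ge1$. The following is our main result.

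**Theorem 3.3.** *Let $\mathcal L$ be a family of admissible latency functions, not all identically zero.*

(a) *If $\rho(\mathcal L)<\infty$, then in every instance with latencies in $\mathcal L$ and arbitrary capacities, every BMW equilibrium $f$ satisfies*
$$C(f)\le\rho(\mathcal L)\,C(f^*).$$

(b) *If $0\le r<\rho(\mathcal L)$, then there is an acyclic multicommodity instance with latencies in $\mathcal L$ and no capacities in which every user equilibrium $f$ satisfies $C(f)>r\,C(f^*)$.*

Thus the worst-case ratio is $\rho(\mathcal L)$ for the best user equilibrium and for BMW equilibria alike, with or without capacities.

**Proof of (a).** Let $(r,\mu)$ be a certificate. Apply (3.2) to each arc with $v=f_a$ and $x=f_a^*$, and add. By (3.1), the integrals have a nonnegative sum. Hence $C(f)\le rC(f^*)$, and we take the infimum over $r$. □

Part (b) is proved in §4.

### 3.3. The parameter $\rho(\mathcal L)$ and earlier bounds.

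For a nondecreasing family, the parameter of CSS is
$$\beta(\mathcal L):=\sup\left\{\frac{x(\ell(v)-\ell(x))}{v\,\ell(v)}:\ \ell\in\mathcal L,\ 0\le x\le v,\ v\,\ell(v)>0\right\}.$$

**Corollary 3.4.** *If all functions in $\mathcal L$ are nondecreasing, then measures concentrated at $s=0$ suffice in Definition 3.2, and $\rho(\mathcal L)\le(1-\beta(\mathcal L))^{-1}$. Equality holds if $\mathcal L$ contains a positive constant function.*

**Proof.** Each $\Lambda_\ell$ is convex, so $D_\ell(v,x;s)$ is nondecreasing in $s$. Moving all of $\mu$ to $0$ therefore preserves (3.2). Note also that $\ell(v^-)=\ell(v)$ for $v>0$.

Put mass $r\ge1$ at $0$. For $x>v$, (3.2) holds because $\ell(v)\le\ell(v^+)\le\ell(x)$. For $x\le v$, it says that $x(\ell(v)-\ell(x))\le(1-1/r)T_\ell(v)$. So this is a certificate exactly when $\beta(\mathcal L)\le1-1/r$.

Finally, let $\mathcal L$ contain a positive constant, and consider a certificate with mass $\lambda$ at $0$. The constant function with $v=0$ forces $\lambda\le r$. Raising $\lambda$ to $r$ preserves (3.2) for $x\le v$, so $\beta(\mathcal L)\le1-1/r$. □

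For continuous nondecreasing families, this recovers Theorem 3.6 of CSS, and the formula for $\rho(\mathcal L)$ with mass at $0$ is essentially that of Benita et al. (2020). We claim nothing new in that case. For discontinuous functions, CSS (§5) enlarge $\beta$ by using $\ell(v^+)$ in the numerator, and Corollary 3.4 shows that this is unnecessary. If $\ell$ equals $1$ on $[0,1]$ and $2$ afterwards, their bound is infinite, whereas the corollary gives $2$.

The potential argument corresponds to the other endpoint. If $T_\ell\le\kappa_1\Lambda_\ell$ and $\Lambda_\ell\le\kappa_2T_\ell$ for all $\ell\in\mathcal L$, then mass $\kappa_1$ at $s=1$ certifies
$$\rho(\mathcal L)\le\kappa_1\kappa_2.\tag{3.3}$$

## 4. Tight instances.

Fix $0\le r<\rho(\mathcal L)$. We first find a one-dimensional system whose potential is minimized only at expensive points. We then couple copies of it so that all stationary points are expensive. Last, we simulate the coupled system by a network.

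### 4.1. A one-dimensional system.

Given functions $\ell_1,\dots,\ell_J\in\mathcal L$, numbers $v_j,x_j\ge0$, and $\theta>0$, write $T_j:=T_{\ell_j}$ and
$$\bar\ell_j(y):=\frac1\theta\int_y^{y+\theta}\ell_j,\qquad \bar T_j(y):=\frac1\theta\int_y^{y+\theta}T_j.$$
These averages are continuous. For $u\in[0,1]$, define
$$\varphi(u):=\sum_{j=1}^J\int_{v_j}^{v_j+u(x_j-v_j)}\bar\ell_j,\qquad \psi(u):=\sum_{j=1}^J\bar T_j\bigl(v_j+u(x_j-v_j)\bigr).$$
Then $\varphi$ is continuously differentiable, $\varphi(0)=0$, and $\psi$ is continuous.

**Lemma 4.1.** *These data can be chosen, together with $\eta\in(0,1)$ and $\gamma>0$, so that*
$$\varphi>0\ \text{ on }[\eta,1],\qquad \psi\ge\gamma\ \text{ on }[0,\eta],\qquad r\,\psi(1)<\gamma.$$

**Proof.** In the product of the space of continuous functions on $[0,1]$ with $\mathbb R$, let $\mathcal K$ be the convex cone generated by the vectors
$$\bigl(D_\ell(v,x;\cdot),\ T_\ell(v)-rT_\ell(x)\bigr),\qquad \ell\in\mathcal L,\ v,x\ge0.$$
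Let $\mathcal U$ be the open convex cone of pairs $(g,z)$ with $\min g>0$ and $z>0$.

Suppose that $\mathcal K$ and $\mathcal U$ are disjoint. The Hahn–Banach and Riesz theorems give a nonzero functional $(g,z)\mapsto\int g\,d\mu+\kappa z$ that is nonpositive on $\mathcal K$ and nonnegative on $\mathcal U$. The latter property forces $\mu\ge0$ and $\kappa\ge0$. Some $\ell\in\mathcal L$ is bounded away from zero on an interval. For $v<x$ inside that interval, $D_\ell(v,x;\cdot)$ is strictly positive, which rules out $\kappa=0$. Then $(r,\mu/\kappa)$ is a certificate, contrary to $r<\rho(\mathcal L)$.

Hence a finite nonnegative combination of generators lies in $\mathcal U$. As $\mathcal U$ is an open cone, we may take the coefficients to be integers and then, by repeating generators, to equal one. We obtain triples $(\ell_j,v_j,\hat x_j)$ and a number $\gamma>0$ with
$$\hat\varphi(u):=\sum_j\int_{v_j}^{v_j+u(\hat x_j-v_j)}\ell_j>0\quad(0<u\le1),\qquad \sum_jT_j(v_j)>\gamma>r\sum_jT_j(\hat x_j).$$
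By lower semicontinuity, there is $\xi>0$ such that $\sum_jT_j(y_j)>\gamma$ whenever $y_j\ge0$ and $|y_j-v_j|\le2\xi$ for all $j$. Choose $\eta\in(0,1)$ with $\eta(|\hat x_j-v_j|+\xi)\le\xi$ for all $j$.

Let $\theta\le\xi$ be small. Put $x_j:=\hat x_j$ if $T_j$ is right-continuous at $\hat x_j$, as it is when $\hat x_j=0$. Otherwise admissibility makes $T_j$ left-continuous there, and we put $x_j:=\hat x_j-\theta$. The choice of $\xi$ and $\eta$ gives $\psi\ge\gamma$ on $[0,\eta]$. As $\theta\to0$, we have $\psi(1)\to\sum_jT_j(\hat x_j)$, and $\varphi\to\hat\varphi$ uniformly. The other two properties therefore hold for small $\theta$. □

We fix these data from now on.

### 4.2. A chain of copies.

For an integer $N$, a number $\varepsilon\in(0,1)$, and $t\in[0,1]^N$, define
$$u_0(t):=0,\qquad u_m(t):=(1-\varepsilon)u_{m-1}(t)+\varepsilon t_m\quad(1\le m\le N),$$
and let $\Psi(t):=\sum_{m=1}^N\psi(u_m(t))$. Call $t$ *stationary* if
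$$\sum_{m=1}^N\varphi'(u_m(t))\bigl(u_m(t')-u_m(t)\bigr)\ge0\qquad\text{for all }t'\in[0,1]^N.\tag{4.1}$$

**Lemma 4.2.** *There are $N$ and $\varepsilon$ such that $\Psi(t)>r\,\Psi(\mathbf 1)$ for every stationary $t$, where $\mathbf 1=(1,\dots,1)$.*

**Proof.** Since $r\psi(1)<\gamma$, we can fix $B$ so large that $(r/B)\int_0^B\psi(1-e^{-w})\,dw<\gamma$. Put $\varepsilon:=B/N$. We have $u_m(\mathbf 1)=1-(1-\varepsilon)^m$, so convergence of Riemann sums gives $r\Psi(\mathbf 1)<N\gamma$ for large $N$. Let $\omega$ be the modulus of continuity of $\varphi'$. We also take $N$ large enough that $B\,\omega(\varepsilon)<\min_{[\eta,1]}\varphi$.

Let $t$ be stationary, write $u_m=u_m(t)$, and choose $k\in\{1,\dots,N\}$ maximizing $u_k$. Delay the sequence up to its peak by setting
$$u'_0:=0,\qquad u'_m:=u_{m-1}\ \ (1\le m\le k),\qquad u'_m:=u_m\ \ (m>k).$$
This sequence has the form $(u_m(t'))$ with $t'\in[0,1]^N$ provided that $0\le u'_m-(1-\varepsilon)u'_{m-1}\le\varepsilon$ for all $m$. The condition is clear except at $m=k+1$, when $k<N$. There, $u_k\ge u_{k-1}$ and $u_k\ge u_{k+1}$ give
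$$0\le u_{k+1}-(1-\varepsilon)u_k\le u_{k+1}-(1-\varepsilon)u_{k-1}\le u_k-(1-\varepsilon)u_{k-1}\le\varepsilon.$$
So (4.1) applies. Since $|u_m-u_{m-1}|\le\varepsilon$,
$$0\le\sum_{m=1}^k\varphi'(u_m)(u_{m-1}-u_m)\le\sum_{m=1}^k\bigl(\varphi(u_{m-1})-\varphi(u_m)+\varepsilon\,\omega(\varepsilon)\bigr)\le-\varphi(u_k)+B\,\omega(\varepsilon).$$
It follows that $u_k<\eta$. Hence $u_m<\eta$ for all $m$, and $\Psi(t)\ge N\gamma>r\Psi(\mathbf 1)$. □

We fix $N$ and $\varepsilon$ as well.

### 4.3. Sampling the loads.

For each of the $JN$ pairs $\pi=(j,m)$, called *kinds*, let
$$y_\pi(t):=v_j+u_m(t)(x_j-v_j).$$
The *side* of $\pi$ is $\sigma_\pi:=1$ if $x_j\ge v_j$, and $\sigma_\pi:=0$ otherwise. For a number $q$, write $q^{[1]}:=q$ and $q^{[0]}:=1-q$. The function $u_m$ is linear with nonnegative coefficients, and $y_\pi\ge0$ on $[0,1]^N$. Therefore
$$y_\pi(t)=b_\pi+\sum_{i=1}^Nw_{\pi i}\,t_i^{[\sigma_\pi]}\qquad\text{with }b_\pi\ge0,\ w_{\pi i}\ge0.$$
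Fix $W\ge1$ with $\sum_iw_{\pi i}\le W$ for all $\pi$.

A path cannot load an arc with a fractional weight $w_{\pi i}$. We imitate these weights by sampling among many small commodities. Let $\delta\in(0,1)$, put $R:=\lceil W^2/\delta^2\rceil$, and let $h$ be a large integer.

Take a set $Z$ of $Nh$ *commodities*, with $h$ of each type $i\in\{1,\dots,N\}$. Take $M:=JNRh$ linearly ordered *blocks*, with $Rh$ of each kind. A block $e$ of kind $\pi(e)=\pi$ has side $\sigma_\pi$ and has $\lfloor w_{\pi i}/\delta\rfloor$ *slots* of type $i$, for each $i$. Every slot will be occupied by a commodity of its type.

For $\tau\in[0,1]^Z$, let $\bar\tau\in[0,1]^N$ be the vector of averages over the types. If $z(o)$ denotes the occupant of slot $o$, the load of a block $e$ of kind $\pi$ is
$$Y_e(\tau):=b_\pi+\delta\sum_{o\text{ slot of }e}\tau_{z(o)}^{[\sigma_\pi]}.$$
Both $Y_e(\tau)$ and $y_\pi(\bar\tau)$ lie in $[b_\pi,b_\pi+W]$.

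A *cycle* consists of blocks $e_1<\dots<e_g$, with $g\ge1$, and two distinct slots in each, called its entry and its exit. We require that the exit of $e_k$ and the entry of $e_{k+1}$ have the same occupant for every $k$, where $e_{g+1}:=e_1$. In particular, a commodity that occupies two slots of one block forms a cycle.

**Lemma 4.3.** *For every $\delta\in(0,1)$, one can choose $h$, the occupants, and a set $E$ of at least $(1-\delta)M$ blocks so that $E$ contains no cycle and*
$$\frac1M\sum_{e\in E}\bigl|Y_e(\tau)-y_{\pi(e)}(\bar\tau)\bigr|\le\sqrt{W\delta}+(N+1)\delta\qquad\text{for all }\tau\in[0,1]^Z.\tag{4.2}$$

**Proof.** Choose the occupants independently and uniformly among the commodities of the required type, and fix $\tau$. The mean of $Y_e(\tau)$ is within $N\delta$ of $y_{\pi(e)}(\bar\tau)$. Its variance is at most $W\delta$, because a block has at most $W/\delta$ slots. So the deviations $|Y_e(\tau)-y_{\pi(e)}(\bar\tau)|$ are independent, lie in $[0,W]$, and have means at most $\sqrt{W\delta}+N\delta$.

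By the inequality of Hoeffding (1963), their average over all $M$ blocks exceeds the right-hand side of (4.2) with probability at most
$$\exp(-2M\delta^2/W^2)\le\exp(-2Nh).$$
This average is convex in $\tau$, so only the $2^{Nh}$ vertices of the cube need to be checked. By the union bound, the estimate holds for all $\tau$ with probability tending to one as $h\to\infty$.

A cycle with $g$ blocks requires equal occupants in $g$ disjoint pairs of slots, which has probability at most $h^{-g}$. The expected number of cycles is thus at most
$$\sum_{g\ge1}\binom Mg\left(\frac W\delta\right)^{2g}h^{-g}\le\exp\left(\frac{JNRW^2}{\delta^2}\right),$$
a bound independent of $h$. By Markov's inequality, there are at most $\delta M$ cycles with probability tending to one. Fix an outcome with both properties, and delete one block from each cycle. □

### 4.4. The network.

**Proof of Theorem 3.3(b).** Fix $\delta$, take $E$ from Lemma 4.3, and let $S$ be a large integer. For a block $e$ of kind $(j,m)$, write $\bar\ell_e:=\bar\ell_j$ and $\bar T_e:=\bar T_j$.

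*Construction.* For each $e\in E$ of kind $\pi=(j,m)$, create a directed path of $S$ arcs on new nodes, called the *road* of $e$. All its arcs have latency $\ell_j$. For $k=1,\dots,S$, the endpoints of its $k$th arc form a *background* OD pair with demand $b_\pi+\theta k/S$.

Each commodity $z\in Z$ receives a new origin, a new destination, and demand $\delta$. For $\sigma\in\{0,1\}$, its *route* $\sigma$ runs from its origin to its destination through the roads of all blocks in $E$ of side $\sigma$ that $z$ occupies, in increasing order. To form this route, we add *connector* arcs from the origin to the start of the first road, from the end of each road to the start of the next, and from the end of the last road to the destination. If there are no such blocks, the route is a single connector. Connectors have latency $\ell_1$, and we say that $z$ *owns* them. The network is acyclic and has no capacities. The two routes of a commodity are arc-disjoint.

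*There are no other paths.* A background pair can use only its own arc. A path from the origin of $z$ to the destination of $z$ alternates between connectors and whole roads, and it visits blocks in increasing order. Its first and last connectors are owned by $z$.

Suppose that the owner changes somewhere along the path. At each block where it changes, call the slot of the old owner the entry and the slot of the new owner the exit. These blocks and slots form a cycle, which is impossible. So $z$ owns all connectors on the path, and the path is one of its two routes.

Flows therefore correspond to vectors $\tau\in[0,1]^Z$, where $\tau_z$ is the fraction of commodity $z$ on route $1$. No commodity occupies two slots of a block in $E$. Hence the $k$th arc of road $e$ carries $Y_e(\tau)+\theta k/S$, and each connector carries at most $\delta$. We write $C(\tau)$ for the total travel time.

*Long roads.* Keep $\delta$ and $E$ fixed, and let $S\to\infty$. If $g$ is any of $\ell_j$, $T_j$, or $y\mapsto\ell_j(y^+)$, then
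$$\frac1S\sum_{k=1}^Sg\left(y+\frac{\theta k}S\right)\longrightarrow\frac1\theta\int_y^{y+\theta}g$$
uniformly for $y$ in a bounded set. Indeed, this holds for step functions and passes to their uniform limits. The functions $\ell_j$ and $y\mapsto\ell_j(y^+)$ have the same integrals. The connectors contribute only $O(1)$ to any travel time.

Let $\lambda_{z\sigma}(\tau)$ be the sum of $\bar\ell_e(Y_e(\tau))$ over the blocks on route $\sigma$ of $z$. Suppose that $\tau$ is a user equilibrium in which $z$ uses route $\sigma$. Dividing (2.1) by $S$ gives $\lambda_{z\sigma}(\tau)\le\lambda_{z,1-\sigma}(\tau)+o(1)$, uniformly in $\tau$. Consequently,
$$(\tau'_z-\tau_z)\bigl(\lambda_{z1}(\tau)-\lambda_{z0}(\tau)\bigr)\ge-o(1)\qquad\text{for all }\tau'\in[0,1]^Z.$$
Multiply by $\delta$ and sum over $z$. For sufficiently large $S$, we obtain
$$\sum_{e\in E}\bar\ell_e(Y_e(\tau))\bigl(Y_e(\tau')-Y_e(\tau)\bigr)\ge-\delta\tag{4.3}$$
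for every user equilibrium $\tau$ and every $\tau'$. For sufficiently large $S$, we also have
$$\Bigl|\frac{C(\tau)}S-\sum_{e\in E}\bar T_e(Y_e(\tau))\Bigr|\le\delta\qquad\text{for all }\tau.\tag{4.4}$$
Fix such an $S$, and call the resulting instance $I_\delta$.

*Small commodities.* Now let $\delta\to0$. For fixed continuous functions $F_\pi$ of two variables,
$$\frac1M\sum_{e\in E}F_{\pi(e)}\bigl(Y_e(\tau),Y_e(\tau')\bigr)-\frac1{JN}\sum_\pi F_\pi\bigl(y_\pi(\bar\tau),y_\pi(\bar\tau')\bigr)\longrightarrow0\tag{4.5}$$
uniformly in $\tau$ and $\tau'$. To see this, note that all arguments lie in a fixed compact set, on which each $F_\pi$ is bounded and uniformly continuous. By (4.2), both deviations are small outside a vanishing fraction of the blocks. Moreover, all kinds were equally frequent before at most $\delta M$ blocks were deleted.

Suppose that every $I_\delta$ has a user equilibrium $\tau^\delta$ of cost at most $r$ times the optimum. Along some sequence $\delta\to0$, the averages $\bar\tau^\delta$ converge to a point $t\in[0,1]^N$. Given $t'\in[0,1]^N$, let $\tau'$ equal $t'_i$ on all commodities of type $i$. Divide (4.3) by $M$, and apply (4.5) with $F_{(j,m)}(y,y')=\bar\ell_j(y)(y'-y)$. In the limit,
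$$\sum_{m=1}^N\sum_{j=1}^J\bar\ell_j\bigl(y_{(j,m)}(t)\bigr)(x_j-v_j)\bigl(u_m(t')-u_m(t)\bigr)\ge0.$$
This is (4.1), so $t$ is stationary.

Next, apply (4.4) and (4.5) with $F_{(j,m)}(y,y')=\bar T_j(y)$. They give
$$\frac{C(\tau^\delta)}{SM}\longrightarrow\frac{\Psi(t)}{JN},\qquad \frac{C(\mathbf 1)}{SM}\longrightarrow\frac{\Psi(\mathbf 1)}{JN}.$$
Since $C(\tau^\delta)\le rC(\mathbf 1)$, we conclude that $\Psi(t)\le r\Psi(\mathbf 1)$, contradicting Lemma 4.2. Hence some $I_\delta$ has the required property. □

## 5. Computing $\rho(\mathcal L)$.

We begin with pure economies of scale, for which the potential argument turns out to be exact.

**Corollary 5.1.** *If all functions in $\mathcal L$ are positive and nonincreasing, then*
$$\rho(\mathcal L)=\sup_{\ell\in\mathcal L,\ x>0}\frac{\Lambda_\ell(x)}{x\,\ell(x)}.$$

**Proof.** The upper bound is (3.3) with $\kappa_1=1$. Conversely, let $(r,\mu)$ be a certificate, and let $\lambda$ be the total mass of $\mu$. Taking $x=0$ in (3.2) gives $\ell(v)\le\lambda\,\ell(0^+)$ for all $v>0$, so $\lambda\ge1$. Concavity of $\Lambda_\ell$ gives $D_\ell(0,x;s)\ge\Lambda_\ell(x)$. Taking $v=0$ therefore yields $\Lambda_\ell(x)\le rT_\ell(x)$. □

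Next we combine economies of scale with congestion. For $0<\alpha<1$ and $n>0$, let $\mathcal E_{\alpha,n}$ consist of the continuous functions $\ell:\mathbb R_{\ge0}\to\mathbb R_{\ge0}$ with
$$c^n\ell(y)\le\ell(cy)\le c^{-\alpha}\ell(y)\qquad\text{for all }y\ge0,\ c\in(0,1].$$
These are the latencies with elasticity between $-\alpha$ and $n$. An example is $(1+y)^{-\alpha}$ plus any polynomial of degree at most $n$ with nonnegative coefficients. Setting $\alpha=0$ gives the family in Corollary 4.4 of CSS. For $\alpha>0$, their definition of $\beta$, which maximizes over all $x\ge0$, gives $\beta=\infty$. The potential bound (3.3) gives $(n+1)/(1-\alpha)$.

**Corollary 5.2.** *Let $0<\alpha<1$ and $n>0$, and put $p:=n+1$ and $q:=1-\alpha$. Then*
$$\frac1{\rho(\mathcal E_{\alpha,n})}=\min_{0\le z\le1}\ \max_{0<s\le1}\left\{z^p+\frac q{p\,s^q}\Bigl(1-(1-s+sz)^p\Bigr)\right\}.\tag{5.1}$$
*For fixed $\alpha$ and $n\to\infty$, we have $\rho(\mathcal E_{\alpha,n})=\Theta\bigl(n/(\ln n)^{1-\alpha}\bigr)$.*

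**Proof.** Let $G(s,z):=(1-(1-s+sz)^p)/(ps)$, extended by $G(0,z):=1-z$. Then $0\le G\le1$. The expression in braces is
$$H(s,z):=z^p+q\,s^\alpha G(s,z),$$
which is continuous on $[0,1]^2$. Let $V$ denote the right-hand side of (5.1). As $H(1,z)\ge q/p$, we have $V>0$.

*Lower bound.* Let $(r,\mu)$ be a certificate. Apply (3.2) to $\ell(y)=(y+\varepsilon)^{-\alpha}$ with $v=0$ and $x=1$, and let $\varepsilon\downarrow0$. Monotone convergence gives $\int s^{-\alpha}\,d\mu\le qr$, so $\mu$ has no mass at $0$. Now apply (3.2) to $\ell(y)=y^n$ with $v=1$ and $x=z$:
$$1\le rz^p+\int G(s,z)\,d\mu(s)\le rz^p+qr\max_s s^\alpha G(s,z)=r\max_sH(s,z).$$
Hence $r\ge1/V$.

*A saddle point.* For $s>0$ and $0<z<1$, the derivative $\partial_zH$ has the sign of $p\bigl(z/(1-s+sz)\bigr)^n-qs^\alpha$, which is nondecreasing in $z$. Also, $H(0,z)=z^p$. So $H$ is quasiconvex in $z$.

For $z<1$ and $w=s(1-z)$, the term $s^\alpha G(s,z)$ is a positive multiple of $w^{-q}(1-(1-w)^p)$. The logarithmic derivative of the latter function, multiplied by $w$, equals
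$$\left(\int_0^1\Bigl(\frac{1-\zeta w}{1-w}\Bigr)^n d\zeta\right)^{-1}-q,$$
which decreases in $w$. Also, $H(s,1)=1$. So $H$ is quasiconcave in $s$.

By the minimax theorem of Sion (1958), a continuous function on $[0,1]^2$ with these two properties satisfies $\max_s\min_zH=\min_z\max_sH$. Fix $s$ with $H(s,z)\ge V$ for all $z$. Since $H(0,0)=0$, we have $s>0$.

*Upper bound.* Put $r:=1/V$, and let $\mu$ have mass $\lambda:=rqs^\alpha$ at $s$. Then
$$rz^p+\lambda G(s,z)\ge1\qquad\text{for all }z\in[0,1],$$
and $z=0$ shows that $\lambda\ge1$. We verify (3.2), the case $v=x=0$ being trivial.

Suppose that $x=zv$ with $z\le1$ and $v>0$. For $y\le v$ we have $\ell(y)\ge(y/v)^n\ell(v)$. The left-hand side of (3.2) is therefore at most
$$T_\ell(v)\bigl(1-\lambda G(s,z)\bigr)\le rz^pT_\ell(v)\le rT_\ell(x).$$

Suppose instead that $v=wx$ with $w<1$ and $x>0$. For $0<y\le x$ we have $\ell(y)\le(y/x)^{-\alpha}\ell(x)$. The left-hand side of (3.2) is then at most $g(w)T_\ell(x)$, where
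$$g(w):=w^q+\frac\lambda{qs}\Bigl(\bigl(s+(1-s)w\bigr)^q-w^q\Bigr).$$
Since $s+(1-s)w\ge w$, we get $g'(w)\le(q-\lambda)w^{-\alpha}\le0$. Thus $g(w)\le g(0)=r$, which proves (5.1).

*Asymptotics.* The inequality $1-(1-w)^p\le\min\{1,pw\}\le(pw)^q$ gives $H(s,z)\le z^p+(q/p)(p(1-z))^q$. Choosing $1-z=(\ln p)/p$ yields $V\le(1+q(\ln p)^q)/p$.

Conversely, let $p$ be large. If $1-z\le(\ln p)/(4p)$, then $H(s,z)\ge z^p\ge p^{-1/2}$. Otherwise, $s=1/(p(1-z))$ lies in $(0,1]$ and gives $H(s,z)\ge(q/(2p))\bigl((\ln p)/4\bigr)^q$. Hence $V=\Theta((\ln p)^q/p)$. □

The table lists rounded values, with the potential bound in parentheses. The column $\alpha=0$ contains the known values for nondecreasing latencies.

| | $\alpha=0$ | $\alpha=1/4$ | $\alpha=1/2$ |
|---|---|---|---|
| $n=1$ | 1.33 (2) | 2.25 (2.67) | 3.74 (4) |
| $n=4$ | 2.15 (5) | 4.20 (6.67) | 7.81 (10) |

For continuous nondecreasing families containing the constants, CSS show that two parallel arcs already exhibit the worst case. Without monotonicity this fails, and for a single OD pair capacities can make all the difference. The construction below is a nonatomic version of the harmonic example of Anshelevich et al. (2008).

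**Proposition 5.3.** *Let $\mathcal L$ consist of positive nonincreasing admissible functions and contain all positive constants. Every instance with one OD pair and no capacities has a user equilibrium that is a system optimum. With capacities, the price of stability over networks of parallel arcs is $\rho(\mathcal L)$.*

**Proof.** Without capacities, route the whole demand $d$ on a path $P$ minimizing $\sum_{a\in P}\ell_a(d)$. Every flow $x$ has $x_a\le d$, so
$$C(x)\ge\sum_ax_a\ell_a(d)\ge d\sum_{a\in P}\ell_a(d).$$
Our flow is thus optimal. It satisfies (2.1) because $\ell_a(0^+)\ge\ell_a(d)$.

For the second claim, fix $\ell\in\mathcal L$, a demand $d$, and an integer $N\ge2$. Take an uncapacitated arc with latency $\ell$ and $N$ further arcs parallel to it. The $i$th of these has capacity $d/N$ and constant latency $(1-1/N)\ell(id/N)$.

Suppose that the uncapacitated arc carries $y\in((i-1)d/N,\,id/N]$. Then one of the arcs $i,\dots,N$ is unsaturated, and its latency is below $\ell(y)$. So the only equilibrium fills the $N$ capacitated arcs. Its cost tends to $\Lambda_\ell(d)$ as $N\to\infty$, while the optimum is at most $d\,\ell(d)$. Corollary 5.1 and Theorem 3.3(a) complete the proof. □

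## 6. Conclusion.

CSS found that capacities do not change the worst-case efficiency of the best equilibrium for nondecreasing latency families containing the constants. Over multicommodity networks, this remains true for every admissible family, and the common value is $\rho(\mathcal L)$. No other rule for selecting an equilibrium has a better worst-case guarantee than minimizing the potential. The proof of Theorem 3.3(a) uses only that the feasible set is compact and convex, so the bound on potential minimizers also holds under closed convex side constraints.

Two limitations should be noted. Without monotonicity, a BMW equilibrium solves a nonconvex program, and we make no claim that it can be computed efficiently. Also, the tight instances use many OD pairs. Proposition 5.3 shows that a single pair does not suffice in general when there are no capacities, but we do not know the exact price of stability of a general family for a fixed number of pairs.
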